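\documentclass[12pt,a4paper]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amsthm,amssymb,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fB}{\mathfrak B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ord}{\operatorname{ord}}

\title{Recovering generic finite-type superpositions of separable covariances from the L.S.D., without commutativity}
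\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inverse problem for the limiting spectral distribution (L.S.D.) of $S_n=\frac1nXX^*$, where $X=\sum_{r=1}^KA_r^{1/2}Z_rB_r^{1/2}$ is $p\times n$ and $p/n\to c\neq1$. The scaling matrices are of finite type: in unknown bases, they repeat fixed matrices $a_r$ of order $k>K$ and $b_r$ of order $l>K$. Each family is either a generic family of non-commuting matrices or a generic family of diagonal matrices. We prove that $K+1$ is the dimension of a Riemann--Roch space on the Riemann surface of the Stieltjes transform of the L.S.D. Among all such generic models, of all orders, the L.S.D. also determines the spectra of all linear combinations of the $a_r$ and of the $b_r$, up to an unavoidable change of basis in $\R^K$. If both families are non-commuting and $K\ge4$, it determines $\sum_ra_r\otimes b_r$ up to unitary conjugation and transposition in each factor. It follows that in these models $K$ can be estimated consistently from the eigenvalues of a single sample covariance matrix.
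\end{abstract}

\section{Introduction}

The spectrum of a sample covariance matrix with separable covariance structure is well understood; see \cite{Zhang,PS}. Separability forces all spatial directions to share one temporal pattern. To remove this restriction, Hazarika and Paul \cite{HP} considered the superposition
\begin{equation}\label{eq:model}
S_n=\frac1nXX^*,\qquad X=\sum_{r=1}^KA_r^{1/2}Z_rB_r^{1/2}.
\end{equation}
They found its L.S.D. when the $A_r$ commute and the $B_r$ commute, and later proved a CLT for linear spectral statistics \cite{HP2}. Deitmar \cite{Dei} obtained resolvent approximations without commutativity. The limiting equations are relatives of those for variance profiles \cite{HLN} and for operator-valued semicircular elements \cite{Shl}.

These results go from the model to the spectrum. The questions that motivate \cite{HP} go the other way: how does one determine $K$, and the eigenvalue distributions of the scaling matrices? For $K=1$ and $B_1=I$, the Mar\v cenko--Pastur equation can be solved for the population spectrum, and this underlies the estimators of \cite{ElK,LW}. For $K>1$, the equations involve $2K$ unknown functions, and the L.S.D. reveals a single bilinear expression in them. The closest work we know is by Namdari, Aue and Paul \cite{NAP}. They estimate the joint spectrum of the commuting coefficients of a linear process, supported on a known grid, using several weighted periodograms and hence the known temporal basis. Methods for sums of Kronecker products and tests of separability, such as \cite{TH,SH}, use replicated observations.

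We show that for generic models of finite type, one spectrum is enough. Finite type means that each family of scaling matrices represents a fixed finite-dimensional algebra. For commuting matrices, this is the usual assumption of a discrete population spectrum. We assume that $c\ne1$ and that each algebra is a full matrix algebra or a diagonal algebra of order greater than $K$. This includes the case of non-commuting spatial covariances with commuting temporal ones. The Stieltjes transform $s_F$ of the L.S.D. is then an algebraic function. On its Riemann surface, let $D$ consist of those zeros of $z$ at which $zs_F(z)$ also vanishes. Outside a proper algebraic set of parameters, we prove that
\[
K=\dim\{\text{meromorphic functions with poles bounded by }D\}-1 .
\]
This space is spanned by the constants and $K$ of the unknown functions, and a second such space gives the other $K$. We deduce that two generic models with the same L.S.D. have the same joint spectra, up to a change of basis in $\R^K$. No bound on the size of the second model is needed. Some restriction on it is needed, and Section \ref{sec:special} says what remains open.

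The proof compactifies the limiting equations by means of the variety of complete collineations, or its toric analogue. Resolving matrix inversion in this way is a known device for computing algebraic degrees, in matroid theory \cite{HK} and in Gaussian likelihood theory \cite{MMMSV}. We use it to compute spaces of functions. Algebraicity of Stieltjes transforms in models of this kind is also known; see \cite{AZ}.

Section \ref{sec:known} collects the results that we quote, and Section \ref{sec:model} describes the model. The main result is Theorem \ref{thm:main} in Section \ref{sec:main}. Section \ref{sec:cons} recovers the matrices themselves and gives a consistent estimator. Section \ref{sec:special} treats special cases. The longer proofs are in the appendices.

\section{Some established results}\label{sec:known}

Varieties are complex, and line bundles are written additively. Let $\fA$ be the algebra of all complex $k\times k$ matrices (\emph{full}) or of the diagonal ones (\emph{diagonal}), with $k\ge2$. Let $\cC$ be the variety of complete collineations in the first case, that is, the wonderful compactification of $PGL_k$ \cite{DP}. Let it be the permutohedral toric variety in the second.

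\begin{theorem}\label{thm:C}
The variety $\cC$ is a smooth projective compactification of $\fA^\times/\C^\times$, and multiplication by $\fA^\times$ extends to it. The identity and the inversion extend to birational morphisms $\hat V,\hat U:\cC\to\PP(\fA)$. Let $L,\check L$ be the respective pullbacks of $\mathcal O(1)$, and view $\hat V,\hat U$ as nowhere vanishing $\fA$-valued sections of them. Then $\hat U\hat V=\delta\cdot1$, where the zero scheme of $\delta\in H^0(L+\check L)$ is the reduced boundary divisor.
\end{theorem}

In the standard charts, up to invertible factors, $\hat V=\operatorname{diag}(1,x_1,x_1x_2,\dots,x_1\cdots x_{k-1})$ and $\delta=x_1\cdots x_{k-1}$.

Kato \cite{Kato} and Tchoudjem \cite{Tch} computed the cohomology of every line bundle on a wonderful group compactification. For the bundle of weight $\omega_0$, a weight $\omega=\omega_0+\sum n_\alpha\alpha$ (sum over simple roots, $n_\alpha\in\mathbb Z$) contributes only if $\omega+\rho$ is regular and $n_\alpha>0$ exactly when $\langle\omega+\rho,\alpha\rangle<0$. Here $\rho$ is half the sum of the positive roots. Part (1) below is the case $\omega_0=(e,0,\dots,0,m)$. Part (2) is Demazure's formula \cite[Section 3.5]{Ful}.

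\begin{theorem}\label{thm:KT}
Let $e,m\in\mathbb Z$, and let $\omega$ range over the vectors of $\mathbb Z^k$ with sum $e+m$.
\begin{enumerate}
\item If $\fA$ is full and $H^i(\cC,eL-m\check L)\ne0$ for some $i$, then there is an $\omega$ such that, for each $1\le j<k$, we have $\omega_1+\dots+\omega_j>e$ if and only if $\omega_j<\omega_{j+1}$.
\item If $\fA$ is diagonal, then $H^i(\cC,eL-m\check L)=\bigoplus_\omega H^i(\R^k,\Omega_\omega;\C)$, where
\[
\Omega_\omega=\{x\in\R^k:\ \omega\cdot x<e\min_jx_j+m\max_jx_j\}.
\]
\end{enumerate}
\end{theorem}

The \textbf{Kawamata--Viehweg theorem} and the following consequence of the \textbf{Koszul resolution} can be found in \cite[Section 4.3 and Appendix B]{Laz}.

\begin{theorem}\label{thm:KV}
If $N$ is nef and big on a smooth projective variety of dimension $d$, then $H^i(-N)=0$ for $i<d$.
\end{theorem}

\begin{theorem}\label{thm:Kos}
On a smooth projective variety, let $\mathcal Z$ be the zero scheme of a section of a vector bundle $\mathcal E$, of codimension $\operatorname{rank}\mathcal E$. For a line bundle $N$, put $\mathcal K_s=\Lambda^s\mathcal E^*\otimes N$.
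\begin{enumerate}
\item If $H^{i+s}(\mathcal K_s)=0$ for all $s\ge0$, then $H^i(\mathcal Z,N)=0$.
\item If $H^s(\mathcal K_s)=0$ for $s\ge1$ and $H^{s-1}(\mathcal K_s)=0$ for $s\ge2$, then the sequence $H^0(\mathcal K_1)\to H^0(N)\to H^0(\mathcal Z,N)\to0$ is exact.
\end{enumerate}
\end{theorem}

\section{Model and preliminaries}\label{sec:model}

\begin{definition}
A \emph{model of finite type} $\cM$ consists of finite direct sums of matrix algebras $\fA,\fB$, faithful positive traces $\tau_A,\tau_B$ on them with $\tau_A(1)=c$ and $\tau_B(1)=1$, and p.s.d. elements $a_1,\dots,a_K\in\fA$ and $b_1,\dots,b_K\in\fB$.
\end{definition}

Data from $\cM$ are given by (\ref{eq:model}) with $A_r=\pi_n^A(a_r)$ and $B_r=\pi_n^B(b_r)$. Here $\pi^A_n,\pi^B_n$ are unknown unital $*$-representations on $\C^p,\C^n$ such that
\[
\tfrac1n\tr\circ\,\pi_n^A=\tau_A+O(1/n),\qquad \tfrac1n\tr\circ\,\pi_n^B=\tau_B+O(1/n).
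\]
For a full algebra, this means that $A_r=O(a_r\otimes I)O^*$ for an unknown unitary $O$. As in \cite{HP}, the entries of the $Z_r$ are independent, centered and of unit variance. Their moments of order $2+\varepsilon$ are uniformly bounded for some $\varepsilon\in(0,1]$.

For $g,h\in\C^K$ near $0$, put
\[
V=1+\sum_rg_ra_r,\qquad W=1+\sum_rh_rb_r,\qquad \phi(g)=\tau_A(\log V),\qquad\psi(h)=\tau_B(\log W).
\]
By the implicit function theorem, the system
\begin{equation}\label{eq:sys}
h=t\nabla\phi(g),\qquad g=t\nabla\psi(h)
\end{equation}
has a unique solution near $(t,g,h)=0$, and this solution is algebraic in $t$. With $U=tV^{-1}$ and $Y=tW^{-1}$, the system reads $h_r=\tau_A(a_rU)$ and $g_r=\tau_B(b_rY)$. Define
\begin{equation}\label{eq:kappa}
\sigma=\tau_A(U),\qquad \kappa=\frac{g\cdot h}{t}=c-\frac{\tau_A(U)}t=1-\frac{\tau_B(Y)}t .
\end{equation}
In the commuting case, (\ref{eq:sys}) is the system of \cite{HP}, with $t=-1/z$, $g=\mathbf g$ and $h=c\mathbf h$. The next lemma is a standard forward result (compare \cite{HP,Dei}). Appendix \ref{app:lsd} proves it in the form that we need.

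\begin{lemma}\label{lem:lsd}
Let $\hat\sigma_n(t)=\frac tn\tr(I+tS_n)^{-1}$. There is $t_0>0$, depending only on upper bounds for $K,c,\|a_r\|,\|b_r\|$, such that $\E|\hat\sigma_n(t)-\sigma(t)|=O(n^{-\varepsilon/2})$ uniformly on $(0,t_0]$. The spectral distribution of $S_n$ converges weakly in probability to a law $F$, and for $z=-1/t$,
\[
cs_F(z)=\sigma,\qquad c\,(1+zs_F(z))=\kappa .
\]
\end{lemma}

The functions $U,V,Y,W$, and hence $F$, depend on the $a_r,b_r$ only through $\Sigma=\sum_ra_r\otimes b_r$. In the algebraic arguments we write $\Sigma$ with the least possible number of Hermitian terms. Then both families are linearly independent, and $K$ is the separation rank of $\Sigma$. The generic models below are already in this form.

\begin{definition}
Two models with the same $c$ are \emph{equivalent} if $K'=K$ and there is $P\in GL_K(\R)$ with $\phi'(Pg)=\phi(g)$ and $\psi'(P^{-T}h)=\psi(h)$.
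\end{definition}

Primes always refer to a second model. By (\ref{eq:sys}) and (\ref{eq:kappa}), equivalent models have the same L.S.D.

\begin{remark}
The Taylor coefficients of $\phi$ along a ray are, up to constants, the moments of $\sum g_ra_r$. So knowing $\phi$ amounts to knowing the spectral distribution of every real linear combination of the $a_r$. For commuting matrices, this is the joint spectral distribution $H$ of \cite{HP}. The matrix $P$ reflects the freedom in writing $\Sigma$ as a sum of $K$ products.
\end{remark}

\begin{definition}
We write $\cR$ for the compact Riemann surface of the field $\C(t,g,h)$ generated by the solution of (\ref{eq:sys}). The germ at $t=0$ defines a point $o\in\cR$, at which $t$ is a local coordinate. For an effective divisor $D$, the space of meromorphic functions with poles bounded by $D$ is denoted by $\cL(D)$.
\end{definition}

\begin{definition}
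A model is \emph{commuting} if both algebras are diagonal. The traces are then given by weights $\alpha_i>0$ with sum $c$ and $\beta_j>0$ with sum $1$. A \emph{square block} is a pair of nonempty index sets $I,J$ with $\sum_I\alpha_i=\sum_J\beta_j$.
\end{definition}

\section{Recovery of the model from the L.S.D.}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix $K\ge1$, the algebras and their traces, subject to the following conditions.
\begin{enumerate}
\item[\textbf{T1}] $c\ne1$.
\item[\textbf{T2}] Each of $\fA,\fB$ is full or diagonal. Their orders are $k$ and $l$.
\item[\textbf{T3}] $K<\min(k,l)$.
\end{enumerate}
For all $(a_r,b_r)_{r\le K}$ outside a proper real algebraic subset, the model $\cM$ is regular in the sense of Definition \ref{def:reg}. The L.S.D. $F$ of a regular model has the following properties.
\begin{enumerate}
\item On the Riemann surface of $s_F$, let $D$ be the part of the zero divisor of $z$ that is supported where $zs_F(z)=0$. Then $K=\dim\cL(D)-1$.
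\item Let $\cM'$ be any regular model with the same $c$, whatever its $K'$, algebras and traces. Then $\cM'$ has L.S.D. $F$ if and only if it is equivalent to $\cM$.
\item Let $\cM'$ be any commuting model of finite type, regular or not, with the same $c$, with no square block, and with L.S.D. $F$. Then $K'\ge K$, and there are real $K'\times K$ matrices $P,Q$ such that
\begin{equation}\label{eq:PQ}
P^TQ=I_K,\qquad\phi'(Pg)=\phi(g),\qquad\psi'(Qh)=\psi(h).
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Sketch of the proof}

\begin{enumerate}
\item We call a model tame if $g,h,U,Y$ have only the expected poles. For such a model, $F$ determines $\cR$ and the divisors that bound these poles (Lemma \ref{lem:field}).
\item We write (\ref{eq:sys}) as $2K+1$ equations on a smooth projective variety of dimension $2K+2$. Generically they define a smooth curve (Theorem \ref{thm:generic}).
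\item A vanishing theorem shows that this curve carries no unexpected functions with these poles, and no unexpected bilinear relations (Theorem \ref{thm:sections}).
\item The functions $g',h'$ of a second tame model are therefore linear in $g,h$. Its identity $U'V'=t$ extends from the curve to all $g\in\C^K$, and taking traces recovers $\phi$.
\end{enumerate}

\subsection{Tame models}

\begin{definition}
A model with $c\ne1$ is \emph{tame} if the polar divisor of $t$ on $\cR$ is a sum $D_g+D_h+D_0$ of effective divisors such that, entrywise,
\[
g\in\cL(D_g),\qquad h\in\cL(D_h),\qquad U\in\cL(D_h+D_0),\qquad Y\in\cL(D_g+D_0).
\]
\end{definition}

\begin{lemma}\label{lem:field}
For a tame model, $\C(t,g,h)=\C(t,\kappa)$, so $\cR$ is the Riemann surface of $s_F$. The divisors $D_g,D_h,D_0$ are the parts of the polar divisor of $t$ on which $\kappa=c,1,0$, respectively.
\end{lemma}

\begin{proof}
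The function $U/t$ vanishes on $D_g$, the function $Y/t$ vanishes on $D_h$, and $g\cdot h/t$ vanishes on $D_0$. The second assertion follows from (\ref{eq:kappa}), since $c,1,0$ are distinct.

Let $x\in\cR$ satisfy $t(x)=\kappa(x)=0$. By tameness, $V$ and $W$ are holomorphic at $x$. From (\ref{eq:sys}),
\[
d\kappa+\kappa\frac{dt}t=\frac{d(g\cdot h)}t=\tau_A(V^{-1}dV)+\tau_B(W^{-1}dW).
\]
The left side has residue zero at $x$. The residue of the right side is a combination, with positive coefficients, of the vanishing orders of the determinants of the blocks of $V$ and $W$. Hence $V(x)$ and $W(x)$ are invertible, and $U,Y,g,h$ vanish at $x$. By uniqueness in the implicit function theorem, $g$ and $h$ have the same expansions in $t$ at $x$ as at $o$. Thus $x=o$.

So the map from $\cR$ to the Riemann surface of $\C(t,\kappa)$ has a fibre consisting of $o$ alone. It is unramified there, because $t$ is a local coordinate. Its degree is therefore one.
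\end{proof}

\begin{lemma}\label{lem:comm}
A commuting model with no square block is tame if it has the same $c$ and L.S.D. as a tame model.
\end{lemma}

\begin{proof}
Let $u_i,w_j$ be the diagonal entries of $U,W$. Fix a point $x$ of the model's Riemann surface, with local coordinate $\zeta$, and put $e=\ord_xt$. For $0<\rho<1$,
\[
h(\rho\zeta)\cdot g(\zeta)=\tau_A\big(U(\rho\zeta)(V(\zeta)-1)\big)=\tau_B\big((W(\rho\zeta)-1)Y(\zeta)\big).
\]
Dividing by $t(\zeta)$ and using (\ref{eq:kappa}), we get
\[
\sum_i\alpha_i\frac{u_i(\rho\zeta)}{u_i(\zeta)}-\sum_j\beta_j\frac{w_j(\rho\zeta)}{w_j(\zeta)}=c-1+\frac{\sigma(\rho\zeta)-\sigma(\zeta)}{t(\zeta)}.
\]
The left side has a finite limit as $\zeta\to0$. So the Laurent series of $\sigma$ has no nonconstant term of order below $e$, and
\begin{equation}\label{eq:bal}
\sum_i\alpha_i\rho^{\ord u_i}-\sum_j\beta_j\rho^{\ord w_j}=c-1+\gamma(\rho^e-1)
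\end{equation}
for a constant $\gamma$. An exponent outside $\{0,e\}$ would give a square block. Hence all diagonal entries of $U,W$, and so of $V,Y$, have order $0$ or $e$. If $e\ge0$, they are all holomorphic at $x$.

If $e<0$, then $\gamma=(\sigma/t)(x)=c-\kappa(x)$. The field $\C(t,\kappa)$ is that of the tame model, so $\kappa(x)\in\{c,1,0\}$. Let $I=\{i:\ord u_i=e\}$ and $J=\{j:\ord w_j=e\}$. By (\ref{eq:bal}), $\sum_I\alpha_i-\sum_J\beta_j=c-\kappa(x)$. As there is no square block, three cases remain.
\begin{itemize}
\item If $\kappa(x)=c$, then $I$ and $J$ are empty, and only $V,Y$ have poles.
\item If $\kappa(x)=1$, then their complements are empty, and only $U,W$ have poles.
\item If $\kappa(x)=0$, then $I$ is everything and $J$ is empty, and only $U,Y$ have poles.
\end{itemize}
Finally, $g$ and $h$ are linear functions of $V-1$ and $W-1$, by linear independence.
\end{proof}

\subsection{Regular models}

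Assume \textbf{T1}--\textbf{T3}. Theorem \ref{thm:C} gives $(\cC_A,\hat V,\hat U,L,\check L,\delta_A)$ for $\fA$, and $(\cC_B,\hat W,\hat Y,M,\check M,\delta_B)$ for $\fB$. Put $a_0=1$ and $b_0=1$, and suppose that each of the families $(a_r)_{r=0}^K$, $(b_r)_{r=0}^K$ is linearly independent. Let $\cA\subset\cC_A$ be the inverse image scheme under $\hat V$ of the space $\PP^K$ spanned by the $a_r$. Define $\cB\subset\cC_B$ likewise. On these schemes,
\[
\hat V=\sum_{r=0}^K\xi_ra_r,\qquad\hat W=\sum_{r=0}^K\eta_rb_r,\qquad \xi_r\in H^0(\cA,L),\quad\eta_r\in H^0(\cB,M).
\]
Let $\cP$ be the $\PP^2$-bundle over $\cA\times\cB$ whose fibre coordinates $\lambda,\mu,\nu$ are sections of
\[
E,\qquad E+M-\check L,\qquad E+L-\check M,
\]
where $E$ is the relative hyperplane bundle. Let $\cX\subset\cP$ be the scheme defined by
\begin{equation}\label{eq:X}
\lambda\eta_r=\mu\,\tau_A(a_r\hat U),\qquad\lambda\xi_r=\nu\,\tau_B(b_r\hat Y)\quad(1\le r\le K),\qquad\mu\delta_A=\nu\delta_B .
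\end{equation}
These equations form a section of
\[
\mathcal E=(E+M)^{\oplus K}\oplus(E+L)^{\oplus K}\oplus(E+L+M).
\]
They reduce to (\ref{eq:sys}) under the substitution
\begin{equation}\label{eq:dehom}
g_r=\frac{\xi_r}{\xi_0},\quad h_r=\frac{\eta_r}{\eta_0},\quad U=\frac{\mu\hat U}{\lambda\eta_0},\quad Y=\frac{\nu\hat Y}{\lambda\xi_0},\quad t=\frac{\mu\delta_A}{\lambda\xi_0\eta_0}.
\end{equation}
More precisely, $(t,g,h)$ identifies the open part $\{\lambda\xi_0\eta_0\delta_A\delta_B\ne0\}$ of $\cX$ with the solution scheme of (\ref{eq:sys}). In particular, $\cX$ is a smooth curve near the point $o$ given by $g=h=0$ and $\mu=\nu=0$.

\begin{definition}\label{def:reg}
A model satisfying \textbf{T1}--\textbf{T3} is \emph{regular} if the following hold.
\begin{enumerate}
\item[\textbf{R1}] Both families above are linearly independent, and $\cA,\cB$ are smooth and irreducible of dimension $K$.
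\item[\textbf{R2}] $\cX$ is smooth of pure dimension one, and $\mu\delta_A$ and $\lambda\xi_0\eta_0$ have no common zero on it.
\item[\textbf{R3}] No nonzero $C\in\C^{K\times K}$ satisfies $(Cg)\cdot\nabla\phi(g)\equiv0$ or $(Ch)\cdot\nabla\psi(h)\equiv0$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:generic}
\textbf{(Genericity):} Under \textbf{T1}--\textbf{T3}, the tuples $(a_r,b_r)$ that are not regular lie in a proper real algebraic subset.
\end{theorem}

\begin{theorem}\label{thm:sections}
\textbf{(Functions on the curve):} For a regular model, the following hold.
\begin{enumerate}
\item $\cX$ is connected.
\item The $\xi_r$ form a basis of $H^0(\cX,L)$, and the $\eta_r$ form a basis of $H^0(\cX,M)$. The products $\xi_r\eta_s$ are linearly independent on $\cX$.
\item Every section of $E+M$ on $\cX$ that vanishes at $o$ has the form $\mu f$ with $f\in H^0(\cA,\check L)$.
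\item If $f\in H^0(\cA,L+\check L)$ and $\mu f$ vanishes on $\cX$, then $f=0$.
\end{enumerate}
Statements (3) and (4) also hold with the two sides interchanged.
\end{theorem}

These theorems are proved in Appendices \ref{app:generic} and \ref{app:sections}.

\subsection{Proof of Theorem \ref{thm:main}}

The first assertion is Theorem \ref{thm:generic}. Let $\cM$ be regular. Then $\cX$ is smooth and connected, and it contains the germ at $o$, so $\cX=\cR$. By \textbf{R2} and (\ref{eq:dehom}), the model is tame, with $D_g,D_h,D_0$ equal to the zero divisors of $\xi_0,\eta_0,\lambda$. By Lemmas \ref{lem:lsd} and \ref{lem:field}, $D=D_g$. Theorem \ref{thm:sections}(2) shows that $1,g_1,\dots,g_K$ is a basis of $\cL(D_g)$. This proves (1).

We now prove (\ref{eq:PQ}) for \emph{every} tame model $\cM'$ with the same $c$ and $F$. By Lemma \ref{lem:field}, the two models have the same Riemann surface, the same point $o$ and the same three divisors. So $g'\in\cL(D_g)$ and $h'\in\cL(D_h)$, and both vanish at $o$. Therefore
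\[
g'=Pg,\qquad h'=Qh
\]
for unique constant matrices $P,Q$. These are real, because all the germs are real for real $t$. We have $g'\cdot h'=t\kappa=g\cdot h$, and the products $g_rh_s$ are linearly independent. Hence $P^TQ=I_K$, and in particular $K'\ge K$.

The entries of $\lambda\eta_0U'$ are sections of $E+M$ that vanish at $o$. By Theorem \ref{thm:sections}(3), $\lambda\eta_0U'=\mu\hat U'$ for some $\hat U'\in H^0(\cA,\check L)\otimes\fA'$. Put $\hat V'=\xi_0+\sum_{r,s\ge1}P_{sr}\xi_ra'_s$. The identities $U'V'=t$ and $\tau_A'(U')=\sigma=\tau_A(U)$ give, on $\cX$,
\[
\mu\,(\hat U'\hat V'-\delta_A\cdot1)=0,\qquad\mu\,\xi_0\big(\tau_A'(\hat U')-\tau_A(\hat U)\big)=0 .
\]
By Theorem \ref{thm:sections}(4), both bracketed expressions vanish on all of $\cA$. Thus $\tau'_A(\hat V'^{-1})=\tau_A(\hat V^{-1})$ wherever $\delta_A\ne0$. That is,
\[
\tau_A'\big(V'(Pg)^{-1}\big)=\tau_A\big(V(g)^{-1}\big)\qquad\text{for all }g\in\C^K\text{ near }0.
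\]
Since $\tau_A(V(g)^{-1})=c-g\cdot\nabla\phi(g)$, integration along rays gives $\phi'(Pg)=\phi(g)$. The same argument gives $\psi'(Qh)=\psi(h)$.

Part (3) now follows from Lemma \ref{lem:comm}. If $\cM'$ is regular, we may interchange the two models. This gives $K'=K$, so $Q=P^{-T}$, which proves (2). \qed

\section{A few consequences}\label{sec:cons}

With at least four components, the L.S.D. determines the non-commuting matrices themselves.

\begin{theorem}\label{thm:matrices}
\textbf{(Recovery of the covariance):} Consider models with $c\ne1$, both algebras full, and $4\le K<\min(k,l)$. One can remove a proper algebraic subset from each parameter space so that the following holds. Two of the remaining models with the same $c$ have the same L.S.D. if and only if $(K',k',l')=(K,k,l)$ and
\[
\sum_ra_r'\otimes b_r'=\sum_r\Gamma_A(a_r)\otimes\Gamma_B(b_r),
\]
where each of $\Gamma_A,\Gamma_B$ has the form $x\mapsto OxO^*$ or $x\mapsto Ox^TO^*$ with $O$ unitary.
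\end{theorem}

The proof is in Appendix \ref{app:matrices}.

We turn to estimation. For fixed $K$ and fixed algebras, regularity is a semialgebraic condition on the traces and the matrices. So the set of all regular models is a union of compact sets $\Theta_1,\Theta_2,\dots$, each with fixed $K$ and fixed algebras. Choose $t_m>0$ so that Lemma \ref{lem:lsd} holds on $(0,t_m]$ for every model in $\Theta_m$. Put
\[
d_m(\cM')=\int_0^{t_m}|\hat\sigma_n(t)-\sigma_{\cM'}(t)|\,dt,\qquad\cM'\in\Theta_m .
\]
Let $\hat m$ be the first index with $\min d_m\le1/\log n$, or $1$ if there is none. Let $\hat\cM$ minimize $d_{\hat m}$, and let $\hat K$ be its number of components. This estimator uses only the eigenvalues of $S_n$.

\begin{theorem}\label{thm:est}
\textbf{(Consistency):} If the data come from a regular model $\cM$, then $\mathbb P(\hat K=K)\to1$. With probability tending to one, $\hat\cM$ lies in any given neighbourhood of the set of regular models equivalent to $\cM$.
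\end{theorem}

\begin{proof}
Let $\cM\in\Theta_{m_0}$. By Lemma \ref{lem:lsd} and Markov's inequality, $\mathbb P(\hat m\le m_0)\to1$. For each $m\le m_0$, the function $d_m$ converges uniformly, in probability, to $\int_0^{t_m}|cs_F(-1/t)-\sigma_{\cM'}(t)|\,dt$. This limit is continuous on $\Theta_m$. It vanishes only if $\cM'$ has the same $c$ and $F$ as $\cM$, and then $\cM'$ is equivalent to $\cM$ by Theorem \ref{thm:main}(2). By compactness, the limit is bounded away from zero outside any open neighbourhood of the equivalent models. Both claims follow.
\end{proof}

We make no claim about the computational cost or the numerical stability of this estimator.

\section{A few special cases}\label{sec:special}

In the commuting setting of \cite{HP}, a model of finite type is a pair $(H,G)$ of finitely supported laws on $\R_+^K$. If their weights are rational and $c$ is irrational, there is no square block. Theorem \ref{thm:main}(3) and the Cram\'er--Wold device then give the following statement. It places no genericity or size condition on the second model.

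\begin{corollary}
Let $c$ be irrational. Let $H,G$ on $\R_+^K$ each have more than $K$ atoms, with any fixed weights and generic positions. Let $H',G'$ be finitely supported laws on $\R_+^{K'}$, with rational weights and the same L.S.D. Then $K'\ge K$, and $H,G$ are linear images of $H',G'$.
\end{corollary}

The L.S.D. also detects a failure of commutativity.

\begin{corollary}
Assume \textbf{T1}--\textbf{T3}, with $K\ge2$ and $\fA$ full. For generic matrices, $F$ is not the L.S.D. of any commuting model of finite type that has the same $c$ and no square block.
\end{corollary}

\begin{proof}
Otherwise, by (\ref{eq:PQ}), the poles of $d\phi$ would lie on a union of hyperplanes. But by Bertini's theorem, $\det V(g)$ is generically irreducible, and its degree is $k\ge3$.
\end{proof}

\begin{remark}
Three of the restrictions in Theorem \ref{thm:main} cannot simply be dropped.
\begin{enumerate}
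\item If $c=1$, replacing $X$ by $X^*$ interchanges $\phi$ and $\psi$ and preserves $F$.
\item An exceptional set is needed. Suppose that $\sum_r\tau_B(b_r)a_r=1$ and $\sum_r\tau_A(a_r)b_r=c\cdot1$. Then $U$ and $Y$ are scalar, and $F$ is the Mar\v cenko--Pastur law $MP_c$, whatever $K$ is.
\item The second model must be restricted. Take $K=1$, $c<1$ and Gaussian innovations. The polar decomposition of $Z_1$ shows that $F=H\boxtimes G_c\boxtimes MP_c$, where $G_c$ is the L.S.D. of a Haar compression of $B_1$ to dimension $p$. So $F$ also arises from $B_1=I$ with population spectrum $H\boxtimes G_c$, which in general is not of finite type.
\end{enumerate}
We do not know whether the square block condition can be removed from Theorem \ref{thm:main}(3). Our proof also says nothing about a non-commuting second model that is not tame.
\end{remark}

\appendix

\section{Proof of Lemma \ref{lem:lsd}}\label{app:lsd}

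For $0<t\le1$, let
\[
R=\left(I+\mathrm i\sqrt{t/n}\begin{pmatrix}0&X\\X^*&0\end{pmatrix}\right)^{-1}.
\]
Then $\|R\|\le1$, and the diagonal blocks are $R_{11}=(I+tS_n)^{-1}$ and $R_{22}=(I+tX^*X/n)^{-1}$. Let $f=\frac1n\tr(\Pi R)$, with $\Pi$ deterministic and of bounded norm. Each innovation enters $R^{-1}$ through a matrix of rank at most two and norm $O(n^{-1/2})$. So the derivatives of $f$ of order $j\le3$ in one innovation are $O(n^{-1-j/2})$.

The Efron--Stein inequality gives $\operatorname{Var}f=O(1/n)$. The second order Taylor remainder in an innovation $x$ is at most a constant times
\[
n^{-1}\min\big(|x|^2/n,\ |x|^3/n^{3/2}\big)\le n^{-2-\varepsilon/2}|x|^{2+\varepsilon}.
\]
As in \cite{Cha}, replace the innovations one at a time by Gaussians whose real and imaginary parts have the same covariance matrix. This changes $\E f$ by $O(n^{-\varepsilon/2})$. So we may assume that the innovations are Gaussian.

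Integration by parts in $R_{11}+\mathrm i\sqrt{t/n}\,XR_{21}=I$ gives, in operator norm,
\[
\E\Big[R_{11}+\sum_r\tfrac tn\tr(B_rR_{22})\,A_rR_{11}\Big]=I+O(n^{-1/2}).
\]
The error comes from the terms containing $\E x^2$. They sum to $t/n$ times products of bounded matrices with a Hadamard product of Frobenius norm $O(\sqrt n)$.

Put $\bar g_r=\frac tn\E\tr(B_rR_{22})\ge0$ and $\bar h_r=\frac tn\E\tr(A_rR_{11})\ge0$. By the variance bound,
\[
\E R_{11}=\pi_n^A(V(\bar g))^{-1}+O(n^{-1/2}),
\]
and similarly for $R_{22}$. Thus $(\bar g,\bar h)$ solves (\ref{eq:sys}) up to $O(n^{-1/2})$. On $\R_+^{2K}$ we have $V,W\ge1$. Hence $(g,h)\mapsto t(\nabla\psi(h),\nabla\phi(g))$ is a $\frac12$-contraction of this set for $t\le t_0$. The stated bound follows.

The Stieltjes transforms of the spectral distributions therefore converge in probability on an interval of the negative axis. Since $\sigma(t)/t\to c$ as $t\to0$, no mass escapes, and weak convergence follows. \qed

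\section{Proof of Theorem \ref{thm:generic}}\label{app:generic}

Tuples of p.s.d. matrices are Zariski dense among complex tuples. It is therefore enough to prove \textbf{R1}--\textbf{R3} for generic complex tuples.

\textbf{Condition R3.} After multiplication by $\det V$, this asks for the injectivity of a linear map that depends polynomially on the $a_r$. So one example suffices. Take diagonal $a_r$ whose joint eigenvalues $\theta_i\in\C^K$ are distinct, nonzero and spanning. Then
\[
(Cg)\cdot\nabla\phi(g)=\sum_i\alpha_i\frac{\theta_i\cdot Cg}{1+\theta_i\cdot g}.
\]
If this vanishes, the linear form $\theta_i\cdot Cg$ vanishes on the hyperplane $1+\theta_i\cdot g=0$, and hence identically. So $C=0$. The same applies to $\psi$.

For the other conditions we may let $a_0$ and $b_0$ be generic as well. Indeed, the substitution $a_r\mapsto a_0^{-1}a_r$, $\hat V\mapsto a_0^{-1}\hat V$, $\hat U\mapsto\hat Ua_0$ preserves (\ref{eq:X}) and restores $a_0=1$. Let $\mathcal T=\fA^{K+1}\times\fB^{K+1}$ be the parameter space, and put $N_A=\dim\fA$ and $N_B=\dim\fB$.

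\textbf{Condition R1.} Linear independence is generic, since $K+1\le\min(k,l)$. By Bertini's theorem, $\cA$ is smooth of pure dimension $K$, and it meets the boundary of $\cC_A$ in smaller dimension. Off the boundary it is an open subset of $\PP^K$. So $\cA$ is irreducible, and the same holds for $\cB$.

\textbf{Condition R2 where $\mu\nu=0$.} We show that generically $o$ is the only such point. By symmetry, suppose that $\mu=0$. If $\lambda\ne0$, then $\eta_1=\dots=\eta_K=0$. So $\hat W$ is invertible and $\delta_B\ne0$. Then (\ref{eq:X}) gives $\nu=0$ and $\xi_1=\dots=\xi_K=0$, which is the point $o$.

If $\lambda=0$, then $\nu\ne0$. So we have a boundary point of $\cC_B$ and a vector $\eta\ne0$ with
\[
\sum_{r=0}^K\eta_rb_r=\hat W,\qquad\tau_B(b_r\hat Y)=0\quad(1\le r\le K).
\]
The boundary has dimension $N_B-2$. The choices with $\eta_0\ne0$ form a family of dimension $N_B+K-1$, and each imposes $N_B+K$ independent linear conditions on $(b_r)$. The choices with $\eta_0=0$ form a family of dimension $N_B+K-2$, and each imposes $N_B+K-1$ independent conditions. So neither occurs for generic $(b_r)$.

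\textbf{Condition R2 where $\mu\nu\ne0$.} Let $\hat\cC_A$ be the $(\C^\times)^2$-bundle over $\cC_A$ of nonzero representatives $(\hat V,\hat U)$. It is smooth of dimension $N_A+1$, and $\delta_A$ is a function on it. Define $\hat\cC_B$ likewise. We absorb $\mu,\nu$ into $\hat U,\hat Y$, and add the variables $x_A=\tau_A(a_0\hat U)$ and $x_B=\tau_B(b_0\hat Y)$. Consider the smooth variety
\[
\mathcal S=\hat\cC_A\times\hat\cC_B\times\{(\xi,\eta,\lambda,x_A,x_B):\ \xi\ne0,\ \eta\ne0\},\qquad\dim\mathcal S=N_A+N_B+2K+7 .
\]
Let $\mathcal I\subset\mathcal S\times\mathcal T$ be defined by $\delta_A=\delta_B$, by
\begin{equation}\label{eq:lin}
\sum_{r=0}^K\xi_ra_r=\hat V,\qquad\big(\tau_A(a_r\hat U)\big)_{r=0}^K=(x_A,\lambda\eta_1,\dots,\lambda\eta_K),
\end{equation}
and by the corresponding equations for the $b_r$. The fibre of $\mathcal I$ over a generic parameter is a $(\C^\times)^3$-bundle over $\cX\cap\{\mu\nu\ne0\}$.

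Equations (\ref{eq:lin}) prescribe an $N_A\times(K+1)$ matrix on one nonzero vector and on one nonzero covector. They are solvable exactly when the two prescriptions are compatible, and they then define an affine space of codimension $N_A+K$. Put $q=\lambda\sum_{r=1}^K\xi_r\eta_r$. It follows that $\mathcal I$ is an affine bundle over the scheme $\mathcal Y\subset\mathcal S$ given by
\begin{equation}\label{eq:Y}
\xi_0x_A+q=c\,\delta_A,\qquad\eta_0x_B+q=\delta_B,\qquad\delta_A=\delta_B .
\end{equation}
Call a point of $\mathcal Y$ \emph{bad} if $\delta_A=0$ and either $\lambda\xi_0\eta_0=0$ or $d\delta_A=0$.

At every other point of $\mathcal Y$, the equations (\ref{eq:Y}) have independent differentials. If $\delta_A=0$, this is seen by varying $x_A$, $x_B$ and $\delta_A$. If $\delta_A\ne0$, then $\xi_0$ and $\eta_0$ are not both zero, because $c\ne1$. We can then vary the corresponding one of $x_A,x_B$, and vary $\delta_A,\delta_B$ by scaling. So away from the bad points, $\mathcal I$ is smooth of dimension $\dim\mathcal T+4$.

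The bad points have codimension at least five in $\mathcal S$. To see this, note that they satisfy $\delta_A=\delta_B=0$, which has codimension two. They also satisfy $\xi_0x_A+q=\eta_0x_B+q=0$, which has codimension two in the remaining variables. The condition $d\delta_A=0$ adds one, since the zero divisor of $\delta_A$ is reduced. Each of the conditions $\xi_0=0$, $\eta_0=0$, $\lambda=0$ also adds one, because it leads to three equations in disjoint sets of variables:
\[
\xi_0=q=\eta_0x_B=0,\qquad\eta_0=q=\xi_0x_A=0,\qquad\lambda=\xi_0x_A=\eta_0x_B=0 .
\]
So the bad part of $\mathcal I$ has dimension at most $\dim\mathcal T+2$. It is invariant under the free action of $(\C^\times)^3$ on the fibres, so it does not dominate $\mathcal T$. By generic smoothness, the generic fibre of $\mathcal I$ is smooth of dimension four and has no bad point. This proves \textbf{R2}. \qed

\section{Proof of Theorem \ref{thm:sections}}\label{app:sections}

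\begin{lemma}\label{lem:acyc}
If $e\ge0$, $m\ge1$ and $e+m<k$, then $H^i(\cC_A,eL-m\check L)=0$ for all $i$.
\end{lemma}

\begin{proof}
Let $\omega\in\mathbb Z^k$ have sum $e+m<k$. Then some coordinate $\omega_{j_*}$ is at most $0$.

Let $\fA$ be full, and suppose that $\omega$ is as in Theorem \ref{thm:KT}(1). Let $j_0$ be the first index at which the partial sum exceeds $e$. It exists because $m\ge1$, and $\omega_{j_0}\ge1$ because $e\ge0$. We have $\omega_1\ge\dots\ge\omega_{j_0}$. By induction, all later partial sums exceed $e$, and $\omega_{j_0}<\omega_{j_0+1}<\cdots$. So every coordinate is positive, which is a contradiction.

Let $\fA$ be diagonal, and let $v$ be the unit vector with index $j_*$. The cone $\Omega_\omega$ contains $v$, since $\omega_{j_*}<m$. It is stable under adding positive multiples of $v$: this does not increase $\omega\cdot x$, and does not decrease $\min x_j$ or $\max x_j$. So $\Omega_\omega$ is star-shaped about $v$, and Theorem \ref{thm:KT}(2) gives the result.
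\end{proof}

\begin{lemma}\label{lem:van}
Under \textbf{R1}, if $e\in\mathbb Z$, $m\ge1$ and $e+m<k$, then $H^i(\cA,eL-m\check L)=0$ for $i<K$.
\end{lemma}

\begin{proof}
The variety $\cA$ is cut out of $\cC_A$ by $\dim\cC_A-K$ sections of $L$. By Theorem \ref{thm:Kos}(1), it is enough to show that
\[
H^{i+s}\big(\cC_A,(e-s)L-m\check L\big)=0\qquad\text{for }0\le s\le\dim\cC_A-K .
\]
If $e-s\ge0$, this is Lemma \ref{lem:acyc}. Otherwise $(s-e)L+m\check L$ is nef and big. Since $i+s<\dim\cC_A$, Theorem \ref{thm:KV} applies.
\end{proof}

The map $\cA\to\PP^K$ is a birational morphism of smooth projective varieties. Hence
\begin{equation}\label{eq:PK}
H^i(\cA,eL)=H^i(\PP^K,\mathcal O(e)).
\end{equation}
The analogues of Lemma \ref{lem:van} and (\ref{eq:PK}) hold for $\cB$.

\begin{lemma}\label{lem:exact}
For a regular model, let $N=xL+yM+wE$ with $x,y,w\in\{0,1\}$. Then the following sequence is exact:
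\[
H^0(\cP,\mathcal E^*\otimes N)\to H^0(\cP,N)\to H^0(\cX,N)\to0 .
\]
\end{lemma}

\begin{proof}
By \textbf{R2}, $\cX$ has codimension $2K+1=\operatorname{rank}\mathcal E$. We check the hypotheses of Theorem \ref{thm:Kos}(2). For $1\le s\le2K+1$, the bundle $\mathcal K_s$ is a sum of line bundles
\[
(x-j-d)L+(y-i-d)M+(w-s)E,\qquad i+j+d=s,\quad0\le i,j\le K,\quad d\in\{0,1\}.
\]
If $w-s=0$, then $s=1$, and the coefficients of $L$ and $M$ are at least $-1$. So $H^1$ vanishes, by (\ref{eq:PK}) and the K\"unneth formula. If $w-s\in\{-1,-2\}$, all cohomology vanishes, since it vanishes on the fibres $\PP^2$.

If $w-s\le-3$, the only nonzero direct image on $\cA\times\cB$ is the second. It has one summand for each monomial $\lambda^{-m_0}\mu^{-m_1}\nu^{-m_2}$ with all $m_\bullet\ge1$ and $m_0+m_1+m_2=s-w$. That summand is
\[
(e_1L-m_1\check L)+(e_2M-m_2\check M),\qquad e_1=x-j-d+m_2,\quad e_2=y-i-d+m_1 .
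\]
By \textbf{T3},
\[
e_1+m_1=x+i-w-m_0\le K<k,\qquad e_2+m_2=y+j-w-m_0\le K<l .
\]
By Lemma \ref{lem:van} and the K\"unneth formula, the summand has cohomology only in degree $2K$. So the line bundle on $\cP$ has cohomology only in degree $2K+2$, which exceeds $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sections}]
If $w=0$, the first term in Lemma \ref{lem:exact} vanishes, because $\mathcal E^*\otimes N$ has negative degree on the fibres. Taking $N=0$, $L$, $M$ and $L+M$, and using (\ref{eq:PK}), we get (1) and (2).

For (3), expand in the fibre coordinates:
\[
H^0(\cP,E+M)=\lambda H^0(\cB,M)\oplus\mu H^0(\cA,\check L)\oplus\nu H^0(\cA\times\cB,M+\check M-L).
\]
The last summand is zero, by (\ref{eq:PK}). For a section that vanishes at $o$, the coefficient of $\lambda\eta_0$ is zero. On $\cX$, each remaining term $\lambda\eta_r$ equals $\mu\tau_A(a_r\hat U)$. This proves (3).

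For (4), apply Lemma \ref{lem:exact} with $N=E+L+M$. It gives linear forms $\ell_r(\xi)$ and $\tilde\ell_r(\eta)$, and a constant $\gamma$, such that on $\cP$
\[
\mu f=\sum_{r=1}^K\ell_r(\xi)\big(\lambda\eta_r-\mu\tau_A(a_r\hat U)\big)+\sum_{r=1}^K\tilde\ell_r(\eta)\big(\lambda\xi_r-\nu\tau_B(b_r\hat Y)\big)+\gamma(\mu\delta_A-\nu\delta_B).
\]
The coefficient of $\lambda$ gives
\begin{equation}\label{eq:lam}
\sum_{r=1}^K\big(\ell_r(\xi)\eta_r+\tilde\ell_r(\eta)\xi_r\big)=0 .
\end{equation}
So the $\tilde\ell_r$ do not involve $\eta_0$. The coefficient of $\nu$, divided by $\delta_B$, gives $\sum_r\tilde\ell_r(h)\,\partial_r\psi(h)+\gamma=0$. Setting $h=0$ shows that $\gamma=0$. Then all $\tilde\ell_r$ vanish by \textbf{R3}, and all $\ell_r$ vanish by (\ref{eq:lam}). Hence $f=0$.
\end{proof}

\section{Proof of Theorem \ref{thm:matrices}}\label{app:matrices}

The next lemma rests on the classical correspondence between determinantal representations and sheaves \cite{Bea}. A related finiteness statement is in \cite{RV}. We include a proof for completeness.

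\begin{lemma}\label{lem:det}
Let $K\ge4$, $k\ge2$, and let $\hat V=\sum_{r=0}^K\xi_ra_r$ be a generic $k\times k$ matrix of linear forms. Any $k\times k$ matrix of linear forms with the same determinant equals $S_1\hat VS_2$ or $S_1\hat V^TS_2$, with $S_1,S_2$ constant and invertible.
\end{lemma}

\begin{proof}
Let $\mathcal D=\{\det\hat V=0\}\subset\PP^K$. A generic $\PP^K$ is transversal to the rank strata, and corank $j$ has codimension $j^2$. So $\mathcal D$ is normal, and it has points of corank two.

The variety $\{(\xi,v):v^T\hat V(\xi)=0\}\subset\PP^K\times\PP^{k-1}$ is a smooth complete intersection of ample divisors, of dimension $K-1\ge3$. By the Lefschetz theorem, its Picard group is generated by the two hyperplane classes. Its projection to $\mathcal D$ is an isomorphism outside sets of codimension at least two. So the class group of $\mathcal D$ is generated by $\mathcal O(1)$ and
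\[
\mathcal F=\operatorname{coker}\big(\hat V:\mathcal O(-1)^k\to\mathcal O^k\big).
\]
The cokernel of $\hat V^T$ is $\mathcal F^\vee(k-1)$.

The cokernel of the second matrix is a maximal Cohen--Macaulay sheaf of rank one on $\mathcal D$. It is therefore a twist of a reflexive power $\mathcal F^{(j)}$. Near a point of corank two, $\mathcal D$ is the product of a smooth germ and the cone of singular $2\times2$ matrices. There $\mathcal F^{(j)}$ is Cohen--Macaulay only for $|j|\le1$ \cite[Theorem 9.27]{BV}. So the second cokernel is a twist of $\mathcal O_{\mathcal D}$, of $\operatorname{coker}\hat V$, or of $\operatorname{coker}\hat V^T$.

Each matrix is the minimal presentation of the graded module of sections of its cokernel, with $k$ generators in degree zero. This excludes the first case and any nonzero twist. The lemma follows from the uniqueness of minimal presentations.
\end{proof}

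\begin{proof}[Proof of Theorem \ref{thm:matrices}]
The maps $\Gamma_A,\Gamma_B$ preserve $\phi$ and $\psi$, so the condition is sufficient. For the converse, keep only the regular models whose two homogeneous determinants are irreducible and satisfy the conclusion of Lemma \ref{lem:det}.

Theorem \ref{thm:main}(2) gives $K'=K$ and a matrix $P$. Put $Q=P^{-T}$, $\tilde a_r=\sum_sP_{sr}a_s'$ and $\tilde b_r=\sum_sQ_{sr}b'_s$. Then $\sum\tilde a_r\otimes\tilde b_r=\sum a'_r\otimes b'_r$, and
\[
\frac1{k'}\log\det\Big(1+\sum_rg_r\tilde a_r\Big)=\frac1k\log\det\Big(1+\sum_rg_ra_r\Big).
\]
By irreducibility, $k'=k$ and the two determinants are equal. Apply Lemma \ref{lem:det}. The coefficient of $\xi_0$ gives $S_1S_2=1$, so $(\tilde a_r)$ is simultaneously similar to $(a_r)$ or to $(a_r^T)$. By the polar decomposition, similar Hermitian tuples are unitarily similar. The same argument applies to $(\tilde b_r)$.
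\end{proof}

\end{document}
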